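# Sample Weighting in Informed Learning: Lower Bounds, an Optimal Objective and Sampling Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Informed learning fits labels and a knowledge model together, with weights that balance the two. Yang and Ren (2022) improve their risk bound by passing from one weight to two, and their framework allows a separate weight for every sample. We determine how much this freedom is worth. Consider an infinitely wide deep ReLU network on the unit sphere of $\mathbb R^b$, and polynomial knowledge of degree $k$ whose error has degree $j<k$. With either objective of Yang and Ren, removing any fixed fraction of the error takes $\Omega(b^k)$ labels. With $n_g$ unlabeled inputs and the best weights that do not depend on label values, it takes

$$\Theta\!\left(\frac{b^{j+1}\sqrt{\log b}}{(\log n_g)^{3/2}}\right)$$

labels, uniformly from polynomially large $n_g$ up to $n_g=e^{\sqrt b}$. The lower bound covers all such weights and all stopping times. The matching example applies the knowledge only inside a thin, off-center slab of the sphere. The network then takes its low degrees from the labels and its high degrees from the knowledge.

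## 1 Introduction

Accurate labels are often the scarcest resource in training a neural network. Many applications also offer a simulator, an approximate physical law or an older model, which can be evaluated cheaply at any input. Informed learning adds the disagreement with this knowledge to the training risk.

Knowledge is often right about complicated features of the target and wrong about simple ones, such as an offset or a trend. A few labels should then suffice to correct it. Whether a network trained on the informed risk makes this correction depends on how its samples are weighted.

Yang and Ren (2022) analyze an objective with one weight, and then one with two weights that treats knowledge samples near the labels separately. Both are instances of a risk with arbitrary sample weights, their Eqn. (4). Their sampling complexity comes from an upper bound on the population risk, so it does not say what better weights could achieve. We answer this question up to constant factors, for knowledge of degree $k$ with an error of degree $j<k$ in dimension $b$.

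**Lower bounds (Theorems 4.1 and 4.2):** With equal weights on the unlabeled inputs and $o(b^k)$ labels, the network is asymptotically no better than the uncorrected knowledge. With arbitrary weights, the same holds for $o(n_*)$ labels, where $n_*=b^{j+1}\sqrt{\log b}/(\log n_g)^{3/2}$.

**An optimal objective (Theorem 5.1):** An explicit selection of knowledge samples removes the error with $O(n_*)$ labels. It changes neither the network nor the optimizer, and it tolerates noisy labels.

**Sampling complexity (Corollary 5.2):** The optimal number of labels is $\Theta(n_*)$. For a constant offset and polynomially many unlabeled inputs, weighting reduces the requirement from $\Omega(b^k)$ to $\Theta(b/\log b)$, whatever $k$ is.

## 2 Related Work

**Informed learning and biased supervision.** The closest work is Yang and Ren (2022). Ji and Zhu (2020) show that hard labels correct an imperfect teacher pointwise in wide networks. Jain, Montanari and Sasoglu (2024) give upper and lower risk bounds for mixing real and surrogate data with one weight. Dohmatob et al. (2024) and Li and Zou (2026) prove error floors for mixed training, and the latter remove the floor by training in two stages. Yamamoto and Wainwright (2026) reduce teacher bias by changing the estimator. The lower bounds for mixing treat all samples of a source alike. Theorem 4.1 is in their spirit, while Theorem 4.2 allows every sample its own weight.

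**Sample weighting and domain tags.** Iliopoulos et al. (2022) construct debiasing weights for distillation. Kolossov, Montanari and Tandon (2023) show that biased data selection can beat unbiased selection. Driss et al. (2026) learn weights from labeled target data, which our lower bounds do not cover. Yang et al. (2020) show that covariate shift can help pooled linear regression. Marking each sample with its source is an established idea (Daumé, 2007; Caswell et al., 2019). Our example produces such a mark by selection alone. We know of no earlier matching bounds over all sample weights for this problem.

**Over-parameterized neural networks.** We use the neural tangent kernel limit (Jacot et al., 2018; Lee et al., 2019). Bietti and Bach (2021) describe the ReLU kernels. Ghorbani et al. (2021) show that kernel methods learn degree $l$ at about $b^l$ samples, with higher degrees acting as a ridge. Our proofs borrow the decoupling argument for Gram matrices in Vershynin (2012), and the use of concentration with a union bound from compressed sensing (Baraniuk et al., 2008).

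## 3 Informed Neural Network with Sample Weights

**Notations:** Inputs are uniform on the unit sphere $\mathbb S\subset\mathbb R^b$, and integrals refer to this distribution. For a function, $\|\cdot\|$ is the $L^2$ norm, and for an operator it is the operator norm. The Euclidean norm is $|\cdot|$. Let $V_l$ be the space of spherical harmonics of degree $l$, with dimension $D_l$ and projection $\Pi_l$. Thus $V_{\le l}$ consists of the polynomials of degree at most $l$.

The integers $0\le j<k$ are fixed. Unsubscripted constants $c,C>0$ depend only on $j$, $k$ and the kernel. Statements for large $b$, including $o(1)$ terms, are uniform in the sample sizes.

### 3.1 Preliminaries of Neural Networks

We take the network of Yang and Ren, $x\mapsto \mathbf V\sigma(\mathbf W_L\cdots\sigma(\mathbf W_0x))$, with $L\ge1$, ReLU activation, Gaussian initialization and a frozen output layer. We use a scalar output, subtract its initial value, and work at infinite width. Training is then kernel gradient descent from zero. The normalized kernel is $K(x,x')=\kappa(\langle x,x'\rangle)$, where

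$$\kappa(t)=\frac1{L+1}\sum_{l=0}^L s_l(t)\prod_{i=l}^L\kappa_0(s_i(t)),\qquad s_0(t)=t,\quad s_{l+1}=\kappa_1\circ s_l,$$

with $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$ and $\kappa_1(t)=t\kappa_0(t)+\frac1\pi\sqrt{1-t^2}$. We use only the following properties.

**Assumption 1.** We have $\kappa(t)=\sum_{l\ge0}a_lt^l$ with every $a_l>0$ and $\sum_l a_l=1$. Moreover, $c\sqrt{1-t}\le1-\kappa(t)\le C\sqrt{1-t}$ on $[-1,1]$.

Every depth $L\ge1$ satisfies this assumption. The functions $\kappa_0,\kappa_1$ have nonnegative Taylor coefficients, and $s_L$ has positive constant and linear coefficients. Since $t\kappa_0(t)$ is not a polynomial, all coefficients of the summand $s_L\,\kappa_0(s_L)$ are positive. The two-sided bound follows from $1-s_l(t)\sim1-t$ and $1-\kappa_0(t)\sim\frac{\sqrt2}{\pi}\sqrt{1-t}$ as $t\to1$.

### 3.2 Integration of Knowledge

The learner receives $n_z$ labeled inputs $S_z$ with labels $z_i$, a set $S_g$ of $n_g$ unlabeled inputs, and a knowledge model $g$. All samples are independent. We call $S_z\cup S_g$ the *pool*. The informed risk is

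$$\hat R_{\rm I}(h)=\frac12\sum_{x_i\in S_z\cup S_g}\Big[\mu_i\,(h(x_i)-z_i)^2+\lambda_i\,(h(x_i)-g(x_i))^2\Big].\tag{1}$$

The weights are nonnegative and sum to one, with $\mu_i=0$ outside $S_z$. Knowledge may also be applied at labeled inputs. Writing $K_x=K(x,\cdot)$, training starts at $h^{(0)}=0$ and follows

$$h^{(t+1)}=h^{(t)}-\eta\sum_i\Big[\mu_i(h^{(t)}(x_i)-z_i)+\lambda_i(h^{(t)}(x_i)-g(x_i))\Big]K_{x_i}.\tag{2}$$

For a target $y$, the population risk is $R(h)=\|h-y\|^2$, and the knowledge imperfectness is $R(g)$.

**Definition 1 (Weighting rule).** A weighting rule chooses all $\mu_i,\lambda_i$, a step size $\eta\in(0,1]$ and a number of steps $T\ge0$. It may use all inputs, the entire function $g$, the problem parameters and independent randomness. It may not use the label values. Its output is $h^{(T)}$.

Throughout, $b^{k+1}\le n_g\le e^{\sqrt b}$, and we set

$$\Lambda=\log n_g,\qquad \rho=\sqrt{\frac{\log b}{\Lambda}}\in[b^{-1/4},1],\qquad n_*=\frac{b^{j+1}\rho}{\Lambda}.$$

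A set of inputs is *incoherent* if $|\langle x,x'\rangle|\le b^{-1/5}$ for any two distinct members. Since $\mathbb P(|\langle x,x'\rangle|>t)\le2e^{-bt^2/2}$, up to $2n_g$ independent inputs are incoherent with probability $1-o(1)$.

**Remark 1.** On an incoherent pool, both objectives of Yang and Ren give equal weights to all inputs of $S_g$. This is immediate for their Eqn. (3). For their Eqn. (5), no two distinct inputs share a smooth set of radius $\phi\le1/2$, and their theorems require a much smaller $\phi$.

## 4 Effects of Sample Weights

Both lower bounds use the same instance.

**Definition 2 (Random instance).** Let $Q\in(0,1]$. Draw $g$ and $e$ independently and uniformly from the unit spheres of $V_k$ and $V_j$. The target is $y=g+\sqrt Q\,e$, and the labels are exact: $z_i=y(x_i)$.

Predicting with $g$ alone has risk $Q$. For $j=0$, the learner lacks only the sign of a constant offset.

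### 4.1 Equal Weights

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $c_1>0$ such that the following holds for large $b$. Suppose a weighting rule gives equal weights to the inputs of $S_g$ whenever the pool is incoherent. If $n_z\le c_1b^k$, then on the random instance*

$$\mathbb E\,R(h^{(T)})\ge(1-\varepsilon)Q.$$

The proof is in Appendix B.3.

**Remark 2.** Without any knowledge, $\dim V_{\le k}=\Theta(b^k)$ exact labels already determine $y$. Equal weights therefore need that order of labels even to repair a single constant.

### 4.2 Arbitrary Weights

A general rule can concentrate on very unusual inputs, and its weights can span many scales. The weighted knowledge risk then need not resemble a population risk.

We handle this through the effective number of knowledge samples, $\sum_{S_g}\min(1,\eta T\lambda_i)$. If it is much smaller than $b^{j+1}/\Lambda$, the network has not learned $g$. Otherwise, the correction made by the labels is small on a subset of the pool of about that size. Lemma B.4 shows that *every* such subset controls the population norm, apart from a small number of directions.

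**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is $c_2>0$ such that the following holds for large $b$. If $n_z\le c_2n_*$, then every weighting rule satisfies, on the random instance,*

$$\mathbb E\,R(h^{(T)})\ge(1-\varepsilon)Q.$$

The proof is in Appendix B.4.

## 5 An Optimal Training Objective

Draw a uniform direction $v\in\mathbb S$, and set

$$\delta=\tfrac14\sqrt{\Lambda/b},\qquad r=\Big\lfloor\frac{\Lambda}{8\log b}\Big\rfloor,\qquad N=b^{r+1}.$$

Let $S$ consist of the first $N$ unlabeled inputs in the slab

$$\delta\le\langle v,x\rangle\le\delta(1+1/N).\tag{3}$$

We train on the following instance of (1):

$$\hat R_{\rm slab}(h)=\frac1{2(n_z+N)}\Big[\sum_{S_z}(h(x_i)-z_i)^2+\sum_{S}(h(x_i)-g(x_i))^2\Big].\tag{4}$$

Algorithm 1 in Appendix A gives the complete rule. It does not look at $g$.

### 5.1 Population Risk

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there are $C_1,C_2$ and a tolerance $\theta$ such that the following holds for large $b$. Let $b^{C_2}\le n_g\le e^{\sqrt b}$ and $n_z=\lceil C_1n_*\rceil$. Let $g\in V_{\le k}$ with $\|g\|\le1$. Suppose $\bar z(x)=\mathbb E[z\mid x]$ satisfies $\|\bar z\|\le2$, and $\operatorname{Var}(z\mid x)\le1$. Then Algorithm 1 achieves*

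$$\mathbb E\,\big\|h^{(T)}-\Pi_{\le j}\bar z-\Pi_{>j}g\big\|^2\le\varepsilon.$$

The proof is in Appendix B.5.

**Remark 3.** The rate has an informal explanation. The network must equal $g$ on $S$ and $g+e$ on $S_z$, where $e$ denotes the needed correction. It can reconcile them in two ways.

- **Memorizing labels.** A spike at each labeled input, vanishing at the knowledge samples, costs squared kernel norm about $n_z/\rho$ in total. It has little effect on test inputs.
- **Separating the sources.** The function $e(x)(1-\langle v,x\rangle/\delta)$ nearly vanishes on the slab and is close to $e$ at typical inputs. It costs about $b^j/\delta^2$.

The second is cheaper once $n_z\gg\rho b^j/\delta^2\asymp n_*$. One power of $\log n_g$ measures how far from the equator the pool reaches. The remaining half power comes from the square-root singularity of the ReLU kernel.

**Remark 4.** Corollary 5.3(c) of Yang and Ren asserts a risk floor for their objective when labels and knowledge are both imperfect. General weights can remove this floor. Take $y\in V_{\le k}$ with $\|y\|\le\frac12$, knowledge $g=y+\frac12$, and labels $z=y+\frac12\psi$ for a unit $\psi\in V_1$. Every mixture $(1-\beta)z+\beta g$ has risk at least $1/8$. Theorem 5.1 with $j=0$ gives expected risk at most $\varepsilon$.

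### 5.2 Sampling Complexity

**Corollary 5.2 (Sampling Complexity).** *Fix $0<\varepsilon<Q\le1$, and let $b^{C_2}\le n_g\le e^{\sqrt b}$ with $b$ large. Consider all $g\in V_{\le k}$ with $\|g\|\le1$ and all $y\in g+V_{\le j}$ with $\|y-g\|^2\le Q$. The least number of exact labels that guarantees expected risk at most $\varepsilon$ is:*

*(a) $\Omega(b^k)$ for weighting rules that use either objective of Yang and Ren;*

*(b) $\Theta\big(b^{j+1}\sqrt{\log b}\,/(\log n_g)^{3/2}\big)$ for the best weighting rule;*

*(c) $O(b^j)$ for an unrestricted estimator.*

*The implied constants do not depend on $b$ or $n_g$.*

**Remark 5.** The optimal order in (b) does not depend on $k$. It is $b^{j+1}/\log b$ for polynomial $n_g$. For $n_g=\exp(b^\gamma)$ with $0<\gamma\le\frac12$, it is $b^{j+1-3\gamma/2}\sqrt{\log b}$. Unlabeled inputs thus keep reducing the need for labels long after they suffice to learn $g$.

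## 6 Further Discussions

**Scope of the analysis.** The results concern infinite width, squared loss and uniform inputs. The lower bounds apply to training on (1) with fixed weights. Corollary 5.2(c) shows that they are not information-theoretic. Weights or stopping times fitted to label values, weights that change during training, and the range $n_g>e^{\sqrt b}$ are not settled here.

**Consequences for knowledge distillation.** Read $g$ as a teacher. Under equal weights, the student can fit all its hard labels and still retain the teacher's bias on test inputs. Querying the teacher on a slightly displaced input distribution lets the student tell the two sources apart. For $k>j+1$, this saves a polynomial factor in labels.

## 7 Conclusion

We have determined, up to constant factors, how many labels a weighted informed network needs to correct a low-degree knowledge error. Equal weights pay for the complexity of the whole target. Optimal weights pay for the complexity of the error, times a factor $b\sqrt{\log b}/(\log n_g)^{3/2}$. Selecting one slab attains this optimum.

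# Appendix

## A Training Algorithm

**Algorithm 1 (Informed training on a slab, with tolerance $\theta$).**

1. Draw $v$ and select $S$ by (3).
2. Check the event $\mathcal E$ of Appendix B.5, which depends only on $v$ and the inputs. If it fails, set $T=0$.
3. Otherwise run (2) on the objective (4), with $\eta=1$ and $T=(n_z+N)^2$.

## B Notations, Key Lemmas and Proofs of Main Results

### B.1 Further Notations

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For a finite set $E$, let $u(E)$ be the vector of values of $u$, and put $\|u\|_E^2=|u(E)|^2/|E|$.

Let $(Y_{l,s})_s$ be an orthonormal basis of $V_l$, so that $\sum_sY_{l,s}(x)^2=D_l$. The integral operator of $K$ acts on $V_l$ as a scalar $\tau_l$, and the functions $\sqrt{\tau_l}\,Y_{l,s}$ form an orthonormal basis of $\mathcal H$. In particular, $\Pi_l$ is also an orthogonal projection in $\mathcal H$.

We have $\sum_l\tau_lD_l=1$. Keeping only the monomial of degree $l$ gives $\tau_l\ge a_l\,l!/\prod_{i<l}(b+2i)$. Also, $D_l$ increases with $l$, and $D_l\asymp b^l$ for fixed $l$. Hence, for $l\le2k$, $p\in V_{\le l}$ and $u\in\mathcal H$,

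$$\tau_lD_l\ge c,\qquad \|p\|_{\mathcal H}^2\le Cb^l\|p\|^2,\qquad\|\Pi_{\ge l}u\|^2\le Cb^{-l}\|u\|_{\mathcal H}^2.\tag{5}$$

Assumption 1 gives

$$\|K_x-K_{x'}\|_{\mathcal H}^2\le C|x-x'|.\tag{6}$$

The $V_l$ are inequivalent irreducible representations of $O(b)$. By Schur's lemma, a continuous $O(b)$-invariant quadratic form on $L^2$ or $\mathcal H$ has the form $f\mapsto\sum_l\beta_l\|\Pi_lf\|^2$.

### B.2 Key Lemmas

These lemmas hold for large $b$ and are proved in Appendix C. In all applications, $n_z\le b^k\le n_g$.

**Lemma B.1 (Interpolation).** *Let $X$ be incoherent, with $|X|\le2n_g$.*

*(a) The tails $\bar a_q=\sum_{l\ge q}a_l$ satisfy $cq^{-1/2}\le\bar a_q\le Cq^{-1/2}$ for $q\ge1$.*

*(b) The kernel matrix of $X$ is at least $c\rho I$. Hence the minimum-norm interpolant of $\zeta\in\mathbb R^X$ has squared $\mathcal H$-norm at most $C|\zeta|^2/\rho$.*

*(c) If $E\subset X$, $|E|\le b^k$ and $\zeta\in\mathbb R^E$, there is $p\in\mathcal H$ with $p(E)=\zeta$, $\|p\|_{\mathcal H}\le C|\zeta|$, and $|p(x)|\le b^{-k}|\zeta|$ on $X\setminus E$.*

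For $T\ge1$, define

$$w_i=\eta T(\mu_i+\lambda_i),\qquad\Sigma=\sum_iw_iK_{x_i}\otimes K_{x_i},\qquad H=I-(I-\Sigma/T)^T.$$

For $T=0$, set all three to zero. Note that $\langle u,\Sigma u\rangle_{\mathcal H}=\sum_iw_iu(x_i)^2$. Following Yang and Ren, we call $(\mu_iz_i+\lambda_ig(x_i))/(\mu_i+\lambda_i)$ the effective label of an input with positive weight.

**Lemma B.2 (Gradient descent).**

*(a) If $p\in\mathcal H$ interpolates the effective labels, then $h^{(T)}=Hp$. The operator $H$ commutes with $\Sigma$, and*

$$0\preceq H\preceq I,\qquad H^2\preceq\Sigma,\qquad(I-H)\Sigma(I-H)\preceq I.$$

*(b) Suppose the pool is incoherent and has a subset $E$ with $|E|\le b^k$ and $\sum_{x_i\notin E}w_i\le b^k$. Then, for $g\in\mathcal H$,*

$$\|\Pi_kHg\|^2\le Cb^{-k}\Big(|g(E)|^2+\sum_{x_i\notin E}w_ig(x_i)^2\Big).$$

**Lemma B.3 (Sampling inequality).** *Let $P$ be a fixed orthogonal projection in $\mathcal H$, and put $\omega=\int\|PK_x\|_{\mathcal H}^2\,dx$. Let $Z$ consist of $n$ independent inputs, with $b^{j+1/5}\le n\le b^{j+1}$. Let $G$ be the Gram matrix of the vectors $P\Pi_{>j}K_x$ for $x\in Z$, and put $\Gamma=\|G\|+n/D_{j+1}$. Then*

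$$\mathbb E\,\Gamma\le C\Big(\omega+\frac{n\log b}{b^{j+1}}+b^{-1/3}\Big).$$

*With probability $1-o(1)$, uniformly in $P$, all $u$ in the range of $P$ and all $f\in V_{\le j}$ satisfy*

$$n\|u-f\|^2\le8|(u-f)(Z)|^2+18\,\Gamma\|u\|_{\mathcal H}^2.\tag{7}$$

**Lemma B.4 (Sampling on every subset).** *Fix $\theta\in(0,1)$, and let $M=\lfloor\theta b^{j+1}/\Lambda\rfloor$. With probability $1-o(1)$, for every $E\subset S_g$ of size $M$ there is a subspace of $\mathcal H$, of codimension at most $C\theta D_j$, on which*

$$M\|u\|^2\le C\big(|u(E)|^2+\|u\|_{\mathcal H}^2\big).$$

### B.3 Proof of Theorem 4.1

**A decomposition valid for every rule.** Work on the event that the pool is incoherent. Let $p_e$ be the minimum-norm function that vanishes on $S_g$ and equals $\frac{\mu_i}{\mu_i+\lambda_i}e(x_i)$ on $S_z$, with $0/0=0$. Put $u_e=Hp_e$. This is linear in $e$, and $h^{(T)}=Hg+\sqrt Q\,u_e$.

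The rule does not see $e$, whose law is symmetric. Averaging over $e$ therefore gives

$$\mathbb E_eR(h^{(T)})=\|Hg-g\|^2+Q\,\mathbb E_e\|u_e-e\|^2.\tag{8}$$

On $S_g$ we have $u_e=-(I-H)p_e$. Lemmas B.2(a) and B.1(b) give

$$\max\Big\{\|u_e\|_{\mathcal H}^2,\ \sum_{S_g}w_iu_e(x_i)^2\Big\}\le\|p_e\|_{\mathcal H}^2\le\frac C\rho|e(S_z)|^2.\tag{9}$$

Now assume equal weights on $S_g$. Fix a small $\theta>0$, suppose $n_z\le\theta^2b^k$, and put $W=\sum_{S_g}w_i$.

**Case $W\le\theta b^k$.** Lemma B.2(b) with $E=S_z$ gives

$$|\langle Hg,g\rangle|\le Y_1:=C\big(b^{-k}|g(S_z)|^2+\theta\|g\|_{S_g}^2\big)^{1/2}.$$

The variable $Y_1$ does not depend on the rule, and $\mathbb EY_1\le C\sqrt\theta$.

**Case $W>\theta b^k$.** Take $p$ from Lemma B.1(c), with $E=S_z$ and $\zeta=p_e(S_z)$. The function $p_e-p$ vanishes on $S_z$ and equals $-p$ on $S_g$. Since $H\Sigma H\preceq\Sigma$, we get $\|H(p_e-p)\|_{S_g}\le\|p\|_{S_g}$. Writing $u_e=p-(I-H)p+H(p_e-p)$ yields

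$$\|u_e\|_{S_g}\le2\|p\|_{S_g}+W^{-1/2}\|p\|_{\mathcal H}\le C(\theta b^k)^{-1/2}|e(S_z)|.$$

Let $\Delta=\frac1{n_g}\sum_{S_g}e(x_i)K_{x_i}-\int e(x)K_x\,dx$. Independence gives $\mathbb E\|\Delta\|_{\mathcal H}^2\le1/n_g$. By (9),

$$|\langle u_e,e\rangle|\le\|u_e\|_{S_g}\|e\|_{S_g}+\|u_e\|_{\mathcal H}\|\Delta\|_{\mathcal H}\le Y_2:=C|e(S_z)|\Big(\frac{\|e\|_{S_g}}{\sqrt{\theta b^k}}+\frac{\|\Delta\|_{\mathcal H}}{\sqrt\rho}\Big).$$

The variable $Y_2$ also does not depend on the rule. Since $\mathbb E|e(S_z)|^2=n_z$ and $\rho n_g\ge b^k$, we have $\mathbb EY_2\le C\sqrt\theta$.

In both cases, $\|Hg-g\|^2+Q\|u_e-e\|^2\ge Q(1-2Y_1-2Y_2)$. Thus (8) gives $\mathbb ER(h^{(T)})\ge Q(1-C\sqrt\theta-o(1))$. Choose $\theta$ small and $c_1=\theta^2$. ∎

### B.4 Proof of Theorem 4.2

Fix a small $\theta>0$, take $M$ from Lemma B.4, and suppose $n_z\le\theta^2n_*$. Then $n_z\le2\theta\rho M\le M$.

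For fixed $x$, the value $g(x)$ is $\sqrt{D_k}$ times a coordinate of a uniform unit vector in $\mathbb R^{D_k}$. Hence $\mathbb P(g(x)^2>4\Lambda)\le2n_g^{-2}$. With probability $1-o(1)$, the pool is incoherent, $g^2\le4\Lambda$ on the pool, and Lemma B.4 applies. On this event we bound (8) for all weights and stopping times simultaneously. Put

$$m=\sum_{S_g}\min(1,w_i).$$

**Case $m\le M$: the knowledge is not learned.** Let $E=S_z\cup\{x_i\in S_g:w_i\ge1\}$. Then $|E|\le2M\le b^k$ and $\sum_{x_i\notin E}w_i\le M$. Since $k\ge j+1$, Lemma B.2(b) gives

$$\|\Pi_kHg\|^2\le Cb^{-k}M\Lambda\le C\theta.$$

Thus $\|Hg-g\|^2\ge1-C\sqrt\theta$.

**Case $m>M$: the error is not corrected.** For an orthonormal basis $(e_s)$ of $V_j$, put

$$\Phi(x)=\sum_su_{e_s}(x)^2,\qquad B=\sum_s\|p_{e_s}\|_{\mathcal H}^2.$$

Neither depends on the basis. By (9) and $\sum_se_s(x)^2=D_j$,

$$B\le Cn_zD_j/\rho\le C\theta MD_j.$$

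The numbers $\pi_i=\min(1,w_i)/m$ form a probability vector on $S_g$, with $\pi_i\le1/M$ and $\pi_i\le w_i/M$. Let $E$ consist of the $M$ inputs of $S_g$ with the smallest values of $\Phi$. Then

$$\frac1M\sum_E\Phi(x_i)\le\sum_{S_g}\pi_i\Phi(x_i)\le\frac1M\sum_{S_g}w_i\Phi(x_i)\le\frac BM.$$

Let $V'\subset V_j$ be the preimage, under $e\mapsto u_e$, of the subspace that Lemma B.4 assigns to $E$. Then $\dim V'\ge(1-C\theta)D_j$. Choose $(e_s)$ to contain a basis of $V'$. The lemma and (9) give

$$\sum_{e_s\in V'}\|u_{e_s}\|^2\le CB/M\le C\theta D_j.$$

By the triangle inequality,

$$\mathbb E_e\|u_e-e\|^2=\frac1{D_j}\sum_s\|u_{e_s}-e_s\|^2\ge\frac{\big(\sqrt{\dim V'}-\sqrt{C\theta D_j}\big)^2}{D_j}\ge1-C\sqrt\theta.$$

In both cases, (8) is at least $Q(1-C\sqrt\theta)$. Take expectations, and choose $\theta$ small and $c_2=\theta^2$. ∎

### B.5 Proof of Theorem 5.1

Write $n=n_z$. Take $C_1\ge1$ and $C_2\ge\max(8,k+1,2C_1)$. For large $b$,

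$$b^{j+1/4}\le n\le b^{j+1},\qquad\frac{n\log b}{b^{j+1}}\le\rho,\qquad\delta\le\rho,\qquad r^{-1/2}\le4\rho,\qquad b^2\le N\le e^{\Lambda/4}.\tag{10}$$

Extend $S_g$ to an infinite independent sequence, so that $S$ is always defined. Given $v$, the points of $S$ are independent and uniform on the slab. Unconditionally, each is uniform on $\mathbb S$. The pair $(v,S)$ is independent of the labeled sample.

**The slab contains enough inputs.** The density of $\langle v,x\rangle$ is proportional to $(1-t^2)^{(b-3)/2}$, with normalizing factor at least one. On $[0,2\delta]$ it is at least $e^{-bt^2}\ge e^{-\Lambda/4}$. The number of inputs of $S_g$ in the slab is therefore binomial, with mean at least

$$e^{3\Lambda/4}\delta/N\ge Ne^{\Lambda/4}\delta.$$

Since $e^{\Lambda/4}\delta\to\infty$, we have $S\subset S_g$ with probability $1-o(1)$.

**The slab predicts test inputs.** Let $P$ project onto the functions in $\mathcal H$ that vanish on $S$. We claim that

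$$\mathbb E\,\omega=\mathbb E\int\|PK_x\|_{\mathcal H}^2\,dx\le C\rho.\tag{11}$$

Write an independent test input as $x=tv+\sqrt{1-t^2}\,x^\perp$. Replace $t$ by an independent height drawn from the slab distribution, and call the result $x'$. Then $\mathbb E|x-x'|\le C(b^{-1/2}+\delta)\le C\rho$. By (6), it suffices to prove $\mathbb E\|PK_{x'}\|_{\mathcal H}^2\le C\rho$.

The $N+1$ points of $S\cup\{x'\}$ are exchangeable. Let $d_i$ be the distance in $\mathcal H$ from the $i$th kernel function to the span of the others. For the point $x'$, this distance is $\|PK_{x'}\|_{\mathcal H}$.

Split the kernel matrix as $G'+G''$, where $G'$ comes from the monomials of degree at most $r$. Then $\operatorname{rank}G'\le2b^r$ and $\operatorname{tr}G''=(N+1)\bar a_{r+1}$. Let $U$ be the orthogonal projection onto $\ker G'$. Since $\sum_i(1-U_{ii})\le2b^r$, at most $4b^r$ indices have $U_{ii}<1/2$. For those indices, use $d_i\le1$.

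For any other index, the $i$th column of $U$ divided by $U_{ii}$ is a coefficient vector whose $i$th entry is one. It shows that $d_i^2\le4(UG''U)_{ii}$. By Lemma B.1(a) and (10),

$$\frac1{N+1}\sum_id_i^2\le4\bar a_{r+1}+\frac4b\le C\rho.$$

Exchangeability now proves (11).

**The good event.** Apply Lemma B.3 to $P$ and $Z=S_z$, conditionally on $(v,S)$. By (10) and (11), $\mathbb E\Gamma\le C\rho$. Let $\mathcal E$ be the event that $S\subset S_g$, the pool is incoherent, (7) holds, and $\Gamma\le C\rho/\theta$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1-\theta-o(1)$. This event is invariant under a common orthogonal transformation of $v$ and the inputs.

Let $J$ project in $\mathcal H$ onto the span of the $K_x$ with $x\in S\cup S_z$. On $\mathcal E$, let $J_0\zeta$ be the minimum-norm function that vanishes on $S$ and equals $\zeta$ on $S_z$. It lies in the range of $P$, and

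$$\|J_0\zeta\|_{\mathcal H}^2\le C|\zeta|^2/\rho.\tag{12}$$

Gradient descent converges to the minimum-norm interpolant $h^\infty$. By Lemma B.1(b), we have $\|h^{(T)}-h^\infty\|_{\mathcal H}\le e^{-c\rho(n+N)}\|h^\infty\|_{\mathcal H}$ and $\mathbb E\,\mathbf 1_{\mathcal E}\|h^\infty\|_{\mathcal H}^2\le C(n+N)/\rho$. Since $\rho\ge(n+N)^{-1/2}$, the optimization error is $o(1)$ in mean square.

Put $f=\bar z-g$ and $e=\Pi_{\le j}f$, so that $\|e\|\le3$. The desired function is $h^\star=g+e$. With $\zeta_i=(\Pi_{>j}f)(x_i)+z_i-\bar z(x_i)$,

$$h^\infty-h^\star=(Jg-g)+\big(J_0e(S_z)-e\big)+J_0\zeta.\tag{13}$$

We bound the three terms in turn.

**First term: the knowledge is learned.** The quadratic form $p\mapsto\mathbb E\,\mathbf 1_{\mathcal E}\|p-Jp\|^2$ on $\mathcal H$ is invariant. It therefore equals $\sum_l\beta_l\|\Pi_lp\|^2$, with $\beta_l\ge0$. Summing over the basis $\sqrt{\tau_l}\,Y_{l,s}$ gives

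$$\sum_l\tau_lD_l\beta_l=\mathbb E\,\mathbf 1_{\mathcal E}\int\|(I-J)K_x\|_{\mathcal H}^2\,dx\le\mathbb E\,\omega\le C\rho.$$

By (5), $\mathbb E\,\mathbf 1_{\mathcal E}\|Jg-g\|^2\le C\rho\le C/\sqrt{C_2}$.

**Second term: the error is corrected.** Let $u=J_0e(S_z)$ and $u^\circ(x)=e(x)(1-\langle v,x\rangle/\delta)$. Since $\mathbb E_v\langle v,x\rangle^2=1/b$, inequality (5) gives

$$\mathbb E\|u^\circ\|_{\mathcal H}^2\le C\Big(b^j+\frac{b^{j+1}}{b\delta^2}\Big)\le\frac{Cb^{j+1}}\Lambda.$$

On $S_z$ we have $u-u^\circ=e\,\langle v,\cdot\rangle/\delta$. On $S$ we have $|u-u^\circ|\le|e|/N$. Hence

$$\mathbb E\,\mathbf 1_{\mathcal E}|(u-u^\circ)(S\cup S_z)|^2\le\frac{9n}{b\delta^2}+\frac9N\le\frac{Cn}\Lambda.$$

The minimum-norm interpolant of these differences is $u-Ju^\circ$. Lemma B.1(b) then gives

$$\mathbb E\,\mathbf 1_{\mathcal E}\|u\|_{\mathcal H}^2\le C\Big(\frac{b^{j+1}}\Lambda+\frac n{\rho\Lambda}\Big).$$

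Since $u-e$ vanishes on $S_z$, inequality (7) yields

$$\mathbb E\,\mathbf 1_{\mathcal E}\|u-e\|^2\le\frac{C\rho}{\theta n}\Big(\frac{b^{j+1}}\Lambda+\frac n{\rho\Lambda}\Big)\le\frac C{\theta C_1}+o(1).$$

**Third term: noise and high-degree label content are ignored.** We have $\mathbb E|\zeta|^2\le10n$. By (5) and (12),

$$\mathbb E\,\mathbf 1_{\mathcal E}\|\Pi_{>j}J_0\zeta\|^2\le\frac{Cn}{b^{j+1}\rho}\le\frac{CC_1}\Lambda=o(1).$$

Consider $F=\Pi_{\le j}J_0:\mathbb R^n\to L^2$. On $\mathcal E$, inequalities (7) and (12) give $\|F\|^2\le C/(\theta n)$. Its rank is at most $Cb^j$, so its Hilbert–Schmidt norm satisfies $\|F\|_{\rm HS}^2\le Cb^{-1/4}/\theta$. Given the inputs, the label noises are independent and centered. Their mean-square contribution is at most $\|F\|_{\rm HS}^2=o(1)$.

It remains to treat $\Pi_{>j}f$. The form $p\mapsto\mathbb E\,\mathbf 1_{\mathcal E}\|Fp(S_z)\|^2$ is bounded on $L^2$ and invariant. Its coefficient on $V_l$ is

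$$\mathbb E\,\mathbf 1_{\mathcal E}\operatorname{tr}(FG_lF^*)\le\frac{Cb^{-1/4}}\theta\,\mathbb E\|G_l\|,\qquad G_l=\frac1{D_l}\sum_sY_{l,s}(S_z)Y_{l,s}(S_z)^\top.$$

The matrix $G_l$ has unit diagonal, and its other entries have second moment $1/D_l$. For $l\ge2j+2$, this gives $\mathbb E\|G_l\|\le1+n/\sqrt{D_l}\le C$. For $j<l<2j+2$, the matrix $\tau_lD_lG_l$ is dominated by the Gram matrix of the $\Pi_{>j}K_{x_i}$. Lemma B.3 with the identity projection, together with (5), again gives $\mathbb E\|G_l\|\le C$. The coefficients are thus $o(1)$ uniformly over $l>j$, and the third term is $o(1)$ in mean square.

**Combining the terms.** Outside $\mathcal E$ the output is zero, and $\|h^\star\|^2\le5$. By (13),

$$\mathbb E\|h^{(T)}-h^\star\|^2\le C\Big(\theta+\frac1{\theta C_1}+\frac1{\sqrt{C_2}}\Big)+o(1).$$

Choose $\theta$, then $C_1$, then $C_2$, and finally $b$. ∎

### B.6 Proof of Corollary 5.2

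The random instance lies in the stated class. Theorems 4.1 and 4.2, applied with any tolerance below $1-\varepsilon/Q$, give (a) and the lower bound in (b). Theorem 5.1 gives the upper bound in (b), because $\Pi_{\le j}y+\Pi_{>j}g=y$.

For (c), a nonzero element of $V_{\le j}$ vanishes only on a null set. Each new input therefore lowers, almost surely, the dimension of the space of polynomials in $V_{\le j}$ vanishing at all inputs so far, until that space is zero. Thus $\dim V_{\le j}=O(b^j)$ labels determine $y-g$. ∎

## C Proofs of Lemmas in Appendix B

We use two standard tools.

**Concentration** (Ledoux, 2001). Let $\mathcal G\subset\mathbb S^M$ have probability at least $1/2$, and let $X$ be uniform on $\mathbb S^M$. For the Euclidean distance in $\mathbb R^{bM}$ and an absolute constant $c$,

$$\mathbb P(\operatorname{dist}(X,\mathcal G)\ge t)\le2e^{-cbt^2}.\tag{14}$$

**Sums of random matrices** (Tropp, 2012; 2016). Independent positive semidefinite $d\times d$ matrices $A_i$ satisfy

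$$\mathbb E\Big\|\sum_iA_i\Big\|\le2\Big\|\sum_i\mathbb EA_i\Big\|+C\log(2d)\,\mathbb E\max_i\|A_i\|.\tag{15}$$

If $\|A_i\|\le a$ almost surely and $\sum_i\mathbb EA_i=nI$, then

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iA_i\Big)\le n/4\Big)\le d\,e^{-n/(4a)}.\tag{16}$$

### C.1 Proof of Lemma B.1

(a) We have $(1-e^{-1})\bar a_q\le1-\kappa(1-1/q)\le Cq^{-1/2}$. This also gives $\sum_{l<q}la_l\le\sum_{i=1}^q\bar a_i\le C\sqrt q$. For $s\in(0,1)$,

$$c\sqrt{s/q}\le1-\kappa(1-s/q)\le\bar a_q+Cs/\sqrt q.$$

A small fixed $s$ proves the lower bound.

(b) Let $q=\lceil10\Lambda/\log b\rceil$. For $l\ge q$, the matrix $(\langle x,x'\rangle^l)_{x,x'\in X}$ has unit diagonal. Its absolute off-diagonal row sums are at most $2n_gb^{-q/5}\le1/2$. The matrices for $l<q$ are positive semidefinite. The kernel matrix is therefore at least $\frac12\bar a_qI\succeq c\rho I$.

(c) The matrix $A=(\langle x,x'\rangle^{10k})_{x,x'\in E}$ has off-diagonal entries at most $b^{-2k}$, so $A\succeq I/2$. Put $\alpha=A^{-1}\zeta$ and $p=\sum_{x\in E}\alpha_x\langle x,\cdot\rangle^{10k}$. The kernel $K$ dominates $a_{10k}\langle\cdot,\cdot\rangle^{10k}$, so

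$$\|p\|_{\mathcal H}^2\le\alpha^\top A\alpha/a_{10k}\le C|\zeta|^2.$$

On $X\setminus E$ we have $|p|\le2b^{-2k}\sqrt{|E|}\,|\zeta|\le b^{-k}|\zeta|$. ∎

### C.2 Proof of Lemma B.2

(a) The case $T=0$ is trivial. Otherwise (2) reads $h^{(t+1)}-p=(I-\Sigma/T)(h^{(t)}-p)$, so $h^{(T)}=Hp$. The operator $\Sigma/T$ is positive with trace $\eta\le1$. For $s\in[0,1]$,

$$0\le1-(1-s)^T\le\min(1,Ts),\qquad Ts(1-s)^{2T}\le1.$$

The operator inequalities follow.

(b) Take $p$ from Lemma B.1(c) with $\zeta=g(E)$. Part (a) gives

$$\|Hg\|_{\mathcal H}\le\|p\|_{\mathcal H}+\Big(\sum_{x_i\notin E}w_i(g-p)(x_i)^2\Big)^{1/2}.$$

Here $\|p\|_{\mathcal H}\le C|g(E)|$ and $\sum_{x_i\notin E}w_ip(x_i)^2\le b^{-k}|g(E)|^2$. Now apply (5) with $l=k$. ∎

### C.3 Proof of Lemma B.3

**A maximal inequality.** Let $A$ be a bounded operator from $\mathcal H$ to a Hilbert space. The set of $x$ where $\|AK_x\|^2$ is at most twice its mean has probability at least $1/2$. By (14), the largest distance from $n$ independent inputs to this set has expectation at most $C\sqrt{\log b/b}$. Then (6) gives

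$$\mathbb E\max_{i\le n}\|AK_{x_i}\|^2\le4\int\|AK_x\|^2dx+C\|A\|^2\sqrt{\log b/b}.\tag{17}$$

**The Gram matrix.** Put $\xi_i=P\Pi_{>j}K_{x_i}$, $\tau=1/D_{j+1}$, $\gamma=\mathbb E\|G\|$, and

$$\chi=\omega+n\log b/b^{j+1}+b^{-1/3}.$$

Since $\mathbb E\,\xi_i\otimes\xi_i=P\big(\sum_{l>j}\tau_l\Pi_l\big)P$, we have $\mathbb E\,\xi_i\otimes\xi_i\preceq\tau I$ and $\mathbb E\|\xi_i\|_{\mathcal H}^2\le\omega$. By (17), the diagonal of $G$ has expected norm at most $C\chi$.

The off-diagonal part of $G$ is four times the average, over all subsets $\mathcal I\subset\{1,\dots,n\}$, of the block $G_{\mathcal I,\mathcal I^c}$ padded with zeros. Fix $\mathcal I$ and condition on its inputs. The columns of this block are independent and have the form $AK_{x_i}$, where

$$\|A\|^2\le\|G_{\mathcal I,\mathcal I}\|\le\|G\|.$$

Each column has second-moment matrix at most $\tau G_{\mathcal I,\mathcal I}$. Its mean squared length is therefore at most $\tau\sum_{i\in\mathcal I}\|\xi_i\|_{\mathcal H}^2$. Apply (15) to the outer products of the columns, use (17), and remove the conditioning. This gives

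$$\mathbb E\|G_{\mathcal I,\mathcal I^c}\|^2\le2n\tau\gamma+C\log b\,\Big(n\tau\omega+\gamma\sqrt{\log b/b}\Big)\le C(\chi\gamma+\chi^2).$$

Hence $\gamma\le C\chi+C\sqrt{\chi\gamma+\chi^2}$. As $\gamma$ is finite, $\gamma\le C\chi$. Also $n\tau\le C\chi$, which proves the bound on $\mathbb E\Gamma$.

**The sampling inequality.** Let $\varphi(x)$ be the vector of values of an orthonormal basis of $V_{\le j}$. Then $|\varphi(x)|^2=\dim V_{\le j}\le Cb^j$. Apply (16) to the matrices $\varphi(x_i)\varphi(x_i)^\top$. With probability $1-o(1)$, we get $\sqrt n\|p\|\le2|p(Z)|$ for all $p\in V_{\le j}$.

For $u$ in the range of $P$, we have $(\Pi_{>j}u)(x_i)=\langle u,\xi_i\rangle_{\mathcal H}$. Thus both $|(\Pi_{>j}u)(Z)|$ and $\sqrt n\|\Pi_{>j}u\|$ are at most $\sqrt\Gamma\|u\|_{\mathcal H}$. Taking $p=\Pi_{\le j}u-f$ gives

$$\sqrt n\|u-f\|\le2|(u-f)(Z)|+3\sqrt\Gamma\|u\|_{\mathcal H}.$$

Squaring proves (7). ∎

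### C.4 Proof of Lemma B.4

**Every subset is close to a good configuration.** For large $b$, we have $b^{j+1/5}\le M\le b^{j+1}/\log b$. Let $\mathcal G\subset\mathbb S^M$ consist of the incoherent configurations $X'$ such that

$$M\|u\|^2\le8|u(X')|^2+C\|u\|_{\mathcal H}^2\quad\text{for all }u\in\mathcal H.\tag{18}$$

Lemma B.3 with $P=I$ and Markov's inequality give $\mathbb P(\mathcal G)\ge1/2$, for a constant $C$ independent of $\theta$.

Choose $t^2=C\theta b^j$, with $C$ large enough that the right side of (14) is at most $2e^{-2M\Lambda}$. There are at most $e^{M\Lambda}$ subsets of $S_g$ of size $M$. With probability $1-o(1)$, every such subset $E=(x_1,\dots,x_M)$ therefore has some $X'\in\mathcal G$ with

$$\sum_i|x_i-x_i'|^2\le t^2.$$

**A nearby configuration loses few directions.** The map $\Psi(x)=(\sqrt{a_l}\,x^{\otimes l})_{l\ge0}$ is a feature map for $K$. Thus $u=\langle\vartheta_u,\Psi(\cdot)\rangle$, where $u\mapsto\vartheta_u$ is a linear isometry from $\mathcal H$. Split $\Psi$, and correspondingly $u=u^{\rm lo}+u^{\rm hi}$, into the degrees $l<10k$ and $l\ge10k$.

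On an incoherent set of size $M\le b^k$, the Gram matrix of $\Psi^{\rm hi}$ has norm at most $1+Mb^{-2k}\le2$. Hence $|u^{\rm hi}(E)|$ and $|u^{\rm hi}(X')|$ are both at most $\sqrt2\|u\|_{\mathcal H}$.

For the low degrees, use $|x^{\otimes l}-x'^{\otimes l}|^2\le l|x-x'|^2$. It shows that the map $u\mapsto u^{\rm lo}(E)-u^{\rm lo}(X')$ has squared Hilbert–Schmidt norm at most $10kt^2$. At most $10kt^2\le C\theta D_j$ of its singular values exceed one. On the orthogonal complement of the corresponding singular vectors,

$$|u(X')|\le|u(E)|+(1+2\sqrt2)\|u\|_{\mathcal H}.$$

Substituting this into (18) completes the proof. ∎
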